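\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem*{theoremp}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\def\rr{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Quantitative combinatorial geometry for ellipsoids of large measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove exact Helly and Tverberg theorems in which an intersection of convex sets in $\rr^d$ must contain an ellipsoid of large measure, for an arbitrary log-concave measure. The Helly number is $d(d+3)/2$, as it is for the volume. The main tool is a Brunn--Minkowski inequality witnessed by ellipsoids: a Minkowski convex combination of ellipsoids contains an ellipsoid whose measure is at least the weighted geometric mean of their measures. For $s$-concave measures with $s<-1$, we show that there may be no finite Helly number. In the plane, $s=-1$ is the exact threshold.
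\end{abstract}

\tableofcontents

\section{Introduction}

Two classical theorems describe when convex sets must meet. By Helly's theorem, \textit{a finite family of convex sets in $\rr^d$ has a common point whenever all its subfamilies of size at most $d+1$ do} \cite{Hel23}. By Tverberg's theorem, \textit{any $(r-1)(d+1)+1$ points of $\rr^d$ can be split into $r$ parts whose convex hulls share a point} \cite{Tve66}. The quantitative versions, which begin with B\'ar\'any, Katchalski, and Pach \cite{BKP82}, ask for a large intersection. If size means volume, the conclusion is necessarily weaker than the hypothesis.

Sarkar, Xue, and Sober\'on \cite{SXS19} showed that this loss often disappears when the size is certified by a \textit{witness set} of a prescribed kind. Their results include the following two, the second of which is originally due to Dam\'asdi.

\begin{theoremp}[Sarkar, Xue, Sober\'on 2019 \cite{SXS19}; Dam\'asdi 2017 \cite{Dam17}]
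Let $\mathcal F$ be a finite family of convex sets in $\rr^d$.
\begin{enumerate}
\item Fix $k$ directions and a min-concave measure $\mu$. If every $k+d$ or fewer members of $\mathcal F$ contain a common zonotope with those directions and measure at least one, then all members do.
\item If every $d(d+3)/2$ or fewer members of $\mathcal F$ contain a common ellipsoid of volume one, then all members do.
\end{enumerate}
\end{theoremp}

For zonotopes, any min-concave measure is allowed, while for ellipsoids the only measure treated is the volume. This leads to the question of the present paper: \textit{which measures have an exact Helly theorem with ellipsoids as witnesses?} For instance, does the Gaussian measure have one?

The method of \cite{SXS19} does not decide this. It works for zonotopes because they are closed under the Minkowski sum $\oplus$, and ellipsoids are not. It works for the volume of ellipsoids because $(a,A)\mapsto\operatorname{vol}(a+AB_d)$ is log-concave, where $B_d$ is the unit ball and $A$ is positive definite. For other measures this function need not even be min-concave. The ellipses
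\[
(4,0)+\operatorname{diag}(5,\tfrac12)B_2\qquad\text{and}\qquad(0,4)+\operatorname{diag}(\tfrac12,5)B_2
\]
have the origin in their interiors. Averaging their parameters gives the disk $(2,2)+\frac{11}{4}B_2$, which misses the origin. A narrow Gaussian measure therefore gives almost all of its mass to each ellipse and almost none to their average.

We show that the theorem survives nonetheless. Throughout, $d\ge2$ and
\[
n=\frac{d(d+3)}2 .
\]
Measures are locally finite and have a density. A measure is \textit{log-concave} if its density is. We call an ellipsoid $E$ \textit{heavy} if $\mu(E)\ge1$. Any other positive level can be obtained by scaling $\mu$.

\begin{theorem}[Helly for heavy ellipsoids]\label{thm-helly}
Let $\mu$ be a log-concave measure and $\mathcal F$ a finite family of convex sets in $\rr^d$. If the intersection of every $n$ or fewer sets of $\mathcal F$ contains a heavy ellipsoid, then so does $\cap\mathcal F$. The number $n$ is optimal for every multiple of a Gaussian measure with total mass greater than one.
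\end{theorem}

The Pr\'ekopa--Leindler inequality gives a lower bound for the measure of a Minkowski combination \cite{Pre73}. Our main tool says that, for a combination of ellipsoids, a single inscribed ellipsoid already achieves this bound.

\begin{theorem}[Brunn--Minkowski with an ellipsoid as witness]\label{thm-bm}
Let $\mu$ be a log-concave measure, $E_1,\dots,E_k$ ellipsoids in $\rr^d$, and $\lambda_1,\dots,\lambda_k$ positive numbers with sum one. Then there is an ellipsoid $E$ such that
\[
E\subset\lambda_1E_1\oplus\dots\oplus\lambda_kE_k\qquad\text{and}\qquad\mu(E)\ge\prod_{i=1}^k\mu(E_i)^{\lambda_i}.
\]
\end{theorem}

Equivalently, $K\mapsto\max\{\mu(E):E\subset K\text{ an ellipsoid}\}$ is a log-concave function of the convex body $K$. No symmetry is assumed. The example above shows that $E$ cannot be found by averaging parameters, and the ellipsoid we produce depends on $\mu$.

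With Theorem \ref{thm-bm}, the matroid and Tverberg theorems of \cite{SXS19} for ellipsoids extend from the volume to every log-concave measure, with the same numbers.

\begin{theorem}[Matroid Helly for heavy ellipsoids]\label{thm-matroid}
Let $\mu$ be a log-concave measure in $\rr^d$, and $M$ a matroid with finite ground set $V$ and rank function $\rho$. Let $F_v\subset\rr^d$, $v\in V$, be convex sets such that $\cap_{v\in V'}F_v$ contains a heavy ellipsoid whenever $V'$ is independent. Then $\cap_{v\in\tau}F_v$ contains a heavy ellipsoid for some $\tau\subset V$ with $\rho(V\setminus\tau)\le n-1$.
\end{theorem}

\begin{theorem}[Tverberg for heavy ellipsoids]\label{thm-tverberg}
Let $\mu$ be a log-concave measure in $\rr^d$ and $r$ a prime power. Any $(r-1)n+1$ heavy ellipsoids can be partitioned into families $\mathcal A_1,\dots,\mathcal A_r$ such that $\bigcap_{j=1}^r\conv(\cup\mathcal A_j)$ contains a heavy ellipsoid. This number is optimal for every multiple of a Gaussian measure with total mass greater than one.
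\end{theorem}

One might now expect ellipsoids to behave like zonotopes for all min-concave measures. They do not. For $s=-1/k<0$, a measure in $\rr^d$ is \textit{$s$-concave} if it has a density $f^{-(d+k)}$, where $f:\rr^d\to(0,\infty]$ is convex and lower semicontinuous. By Borell's theorem \cite{Bor75}, such measures satisfy
\begin{equation}\label{eq-borell}
\mu\big((1-t)K\oplus tL\big)^{s}\le(1-t)\mu(K)^{s}+t\mu(L)^{s}\qquad(0\le t\le 1)
\end{equation}
for convex bodies $K,L$ of positive measure. These classes contain the log-concave measures, grow as $s$ decreases, and consist of min-concave measures.

\begin{theorem}[The threshold $s=-1$]\label{thm-threshold}\leavevmode
\begin{enumerate}
\item Let $\mu$ be a $(-1)$-concave measure and $\mathcal F$ a finite family of convex sets in $\rr^2$. If the intersection of every five or fewer sets of $\mathcal F$ contains a heavy ellipse, then so does $\cap\mathcal F$.
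\item For every $d\ge2$ and $s<-1$, there is a finite $s$-concave measure in $\rr^d$ with the following property. For each $h$ there is a finite family of convex sets whose intersection contains no heavy ellipsoid, although the intersection of any $h$ of them does.
\end{enumerate}
\end{theorem}

We do not settle the range $-1\le s<0$ in dimensions $d\ge3$.

Later work on ellipsoids as witnesses has concentrated on the volume \cite{DFN21, Iva26}. Messina and Sober\'on \cite{MS20} showed that exact theorems often fail if ellipsoids are replaced by copies of another body. Ivanov and Nasz\'odi \cite{IN22, IN24} proved John and Helly theorems for log-concave functions. There the convex sets are replaced by functions, and the size of a witness is still given by a determinant. Hoehner and Roysdon \cite{HR24} considered inscribed ellipsoids of maximal log-concave measure. They gave a necessary condition for maximality when the measure, the body, and the ellipsoid are symmetric about the origin. To our knowledge, the theorems above were not known even for the Gaussian measure in the plane.

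Our arguments are of three kinds.
\begin{itemize}
\item \textbf{An analytic proof.} In Section \ref{sec-bm} we prove Theorem \ref{thm-bm}. We study a Lagrangian on the space of ellipsoids. It need not be concave, but all its critical points turn out to be strict local maxima.
\item \textbf{Topological proofs.} Theorem \ref{thm-bm} gives a continuous way of averaging heavy ellipsoids. We then follow the topological scheme of \cite{SXS19} in Sections \ref{sec-top} and \ref{sec-tverberg}.
\item \textbf{Projective proofs.} Projective maps preserve both ellipsoids and $(-1)$-concavity. In Section \ref{sec-proj} we use them for both parts of Theorem \ref{thm-threshold}.
\end{itemize}
Section \ref{sec-remarks} contains remarks and open problems.

\section{A Brunn--Minkowski inequality for ellipsoids}\label{sec-bm}

Write $B=B_d$, let $\sigma$ be the surface measure on $S^{d-1}$, and let $\nabla_S$ be the gradient on the sphere. We identify the space $\mathcal E$ of ellipsoids $a+AB$ with $\rr^d\times\mathcal P_d$, where $\mathcal P_d$ is the cone of symmetric positive definite matrices. The support function of $E=a+AB$ is $h_E(u)=\la a,u\ra+|Au|$.

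Let $\mathcal Q$ be the space of restrictions to $S^{d-1}$ of polynomials of degree at most two. Each of its elements can be written uniquely as $\varphi(u)=\la a,u\ra+\la Cu,u\ra$ with $C$ symmetric, so $\dim\mathcal Q=n$. For small $t$, we associate to $\varphi$ the ellipsoid $E_{t\varphi}=ta+(I+tC)B$. Its support function is
\begin{equation}\label{eq-support}
1+t\varphi+\tfrac{t^2}2\chi+O(t^3),\qquad\text{where }\chi(u)=|Cu|^2-\la Cu,u\ra^2 .
\end{equation}

\subsection{Regular measures and contact points}

We call a measure \textit{regular} if its density is $e^{-U}$, where $U$ is smooth and $\nabla^2U\ge\varepsilon I$ for some $\varepsilon>0$. This class contains the Gaussian measures and is preserved by invertible affine maps.

\begin{lemma}\label{lem-approx}
In the sense of $L^1_{\rm loc}$ convergence of densities, every log-concave measure is a limit of regular measures, and every $(-1)$-concave measure is a limit of $(-1)$-concave measures with smooth positive densities.

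If $\mu_j\to\mu$ in this sense, and $E_j$ are uniformly bounded ellipsoids with $\liminf\mu_j(E_j)\ge c>0$, then a subsequence of $(E_j)$ converges to an ellipsoid $E$ with $\mu(E)\ge c$.
\end{lemma}

\begin{proof}
In the log-concave case, restrict the density to a large ball, convolve it with a narrow Gaussian, and multiply by $e^{-\varepsilon|x|^2}$. Convolution preserves log-concavity \cite{Pre73}. For a density $f^{-(d+1)}$, the positive convex functions $\inf_y(f(y)+j|x-y|)$ increase to $f$, and we mollify them.

For the last claim, a subsequence converges to a possibly degenerate ellipsoid $E$. Along it, $\mu_j(E_j)\to\mu(E)$. Thus $\mu(E)\ge c$, and $E$ is not degenerate.
\end{proof}

Now suppose that $\mu$ has a density $e^{-U}$ that is smooth and positive near $B$. On $S^{d-1}$ define
\[
m=\frac{e^{-U}\sigma}{\mu(B)},\qquad H(u)=d-1-\la\nabla U(u),u\ra .
\]

\begin{lemma}\label{lem-variation}
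Let $E_t$ be a smooth path of ellipsoids whose support functions are $h_t=1+t\varphi+\frac{t^2}{2}\chi+O(t^3)$. Then
\[
\frac{\mu(E_t)}{\mu(B)}=1+t\int\varphi\,dm+\frac{t^2}2\int\big(\chi+H\varphi^2-|\nabla_S\varphi|^2\big)\,dm+O(t^3).
\]
\end{lemma}

\begin{proof}
The boundary point of $E_t$ with outer normal $u$ is $h_tu+\nabla_Sh_t$. Its direction is $u+t\nabla_S\varphi+O(t^2)$, and its norm is $1+t\varphi+\frac{t^2}2(\chi+|\nabla_S\varphi|^2)+O(t^3)$. Hence the radial function of $E_t$ is $1+t\varphi+\frac{t^2}2(\chi-|\nabla_S\varphi|^2)+O(t^3)$. Now integrate in polar coordinates.
\end{proof}

We say that a finite nonnegative measure $\nu$ on $S^{d-1}$ \textit{balances} $\mu$ if
\[
\int q\,d\nu=\int q\,dm\qquad\text{for all }q\in\mathcal Q .
\]
For the volume this reads $\int u\,d\nu=0$ and $\int u\otimes u\,d\nu=I$, which is John's condition. The next lemma is John's argument \cite{Joh48}.

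\begin{lemma}\label{lem-john}
Suppose that $\mu$ has a smooth positive density and that $B$ has maximal measure among the ellipsoids in a convex body $K$. Then $\mu$ is balanced by a measure supported on at most $n$ points of $Z=\{u\in S^{d-1}:h_K(u)=1\}$.
\end{lemma}

\begin{proof}
The evaluations at points of $Z$ generate a convex cone in $\mathcal Q^*$. It is closed, since $Z$ is compact and $1\in\mathcal Q$. If $m$ were outside this cone, some $\varphi\in\mathcal Q$ would satisfy $\varphi\le0$ on $Z$ and $\int\varphi\,dm>0$. Subtracting a small constant, we may assume $\varphi<0$ on $Z$. For small $t>0$, the ellipsoid $E_{t\varphi}$ would then lie in $K$ and have larger measure than $B$. So $m$ is in the cone, and Carath\'eodory's theorem gives the bound $n$.
\end{proof}

\subsection{Two integral inequalities}

In this subsection $\mu$ is regular and $\mu(B)=1$. Let $Lw=\Delta w-\la\nabla U,\nabla w\ra$. For smooth $\varphi$ on $S^{d-1}$, the Neumann problem
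\begin{equation}\label{eq-neumann}
Lw=\int\varphi\,dm\ \text{ in }B,\qquad\la\nabla w,u\ra=\varphi\ \text{ on }S^{d-1}
\end{equation}
has a solution that is smooth up to the boundary. Since $Lw$ is constant, Bochner's formula gives
\begin{equation}\label{eq-bochner}
\tfrac12L|\nabla w|^2=\|\nabla^2w\|^2+\la\nabla^2U\,\nabla w,\nabla w\ra\ge0,
\end{equation}
where $\|\cdot\|$ is the Hilbert--Schmidt norm.

The first inequality is a trace inequality. For even measures and odd functions, it is a limiting case of a theorem of Cordero-Erausquin and Rotem \cite[Theorem 4]{CR23}. The proof below adapts the method of Xia and Xiong for Steklov eigenvalues \cite{XX19}.

\begin{lemma}\label{lem-trace}
If $g$ is smooth on $B$ and $\int g\,dm=0$, then $\int g^2\,dm\le\int_B|\nabla g|^2\,d\mu$.
\end{lemma}

\begin{proof}
Solve \eqref{eq-neumann} with $\varphi=g$, so that $Lw=0$. Consider the vector field
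\[
Y=\tfrac12(1-|x|^2)\,\nabla|\nabla w|^2+2\la x,\nabla w\ra\nabla w .
\]
In its weighted divergence, the terms $\pm\la x,\nabla|\nabla w|^2\ra$ cancel, leaving
\[
e^U\operatorname{div}(e^{-U}Y)=\tfrac12(1-|x|^2)\,L|\nabla w|^2+2|\nabla w|^2\ge2|\nabla w|^2 .
\]
On the sphere, $\la Y,u\ra=2g^2$. The divergence theorem therefore gives $\int_B|\nabla w|^2d\mu\le\int g^2dm$. Finally,
\[
\int g^2dm=\int_B\la\nabla g,\nabla w\ra\,d\mu\le\Big(\int_B|\nabla g|^2d\mu\Big)^{1/2}\Big(\int g^2dm\Big)^{1/2}.\qedhere
\]
\end{proof}

The second inequality concerns the quadratic form
\[
\mathcal D(\varphi)=\int\big(|\nabla_S\varphi|^2-H\varphi^2\big)\,dm+\Big(\int\varphi\,dm\Big)^2 .
\]
The inequality $\mathcal D\ge0$ is the infinitesimal Pr\'ekopa--Leindler inequality. Kolesnikov and Milman \cite{KM18} derived it from Reilly's formula, and we need a lower bound for the terms discarded in that derivation. The idea of applying a Poincar\'e inequality to the partial derivatives of $w$ goes back to the proof of the (B)-theorem \cite{CFM04}; see also \cite{CR23}, and \cite{PP26} for a non-symmetric Gaussian (B)-theorem.

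\begin{lemma}\label{lem-deficit}
For every smooth $\varphi\not\equiv0$ there is $c\in\rr^d$ such that $\psi=\varphi-\la c,\cdot\ra$ satisfies
\[
\mathcal D(\varphi)>\int\Big(\psi^2+\tfrac12|\nabla_S\psi|^2\Big)\,dm .
\]
\end{lemma}

\begin{proof}
Let $w$ solve \eqref{eq-neumann}. On the sphere, $\nabla w=\varphi u+\nabla_Sw$, and
\begin{align*}
\la\nabla^2w\,\nabla w,u\ra&=\varphi\,w_{rr}+\la\nabla_S\varphi-\nabla_Sw,\nabla_Sw\ra,\\
Lw&=w_{rr}+H\varphi+\Delta_Sw-\la\nabla_SU,\nabla_Sw\ra,
\end{align*}
where $w_{rr}$ is the second radial derivative. The integral of \eqref{eq-bochner} over $B$ equals $\int\la\nabla^2w\,\nabla w,u\ra\,dm$. Eliminating $w_{rr}$ and integrating by parts on the sphere, we obtain Reilly's formula in the form
\[
\mathcal D(\varphi)=\int_B\Big(\|\nabla^2w\|^2+\la\nabla^2U\,\nabla w,\nabla w\ra\Big)d\mu+\int|\nabla_S\varphi-\nabla_Sw|^2dm .
\]
The term with $\nabla^2U$ is positive, because $w$ is not constant.

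Let $c$ be the mean of $\nabla w$ with respect to $m$, and let $\ell=\la c,\cdot\ra$. Lemma \ref{lem-trace}, applied to each coordinate of $\nabla w-c$, gives
\[
\int_B\|\nabla^2w\|^2d\mu\ge\int|\nabla w-c|^2dm=\int\big(\psi^2+|\nabla_Sw-\nabla_S\ell|^2\big)\,dm .
\]
It remains to note that $|\nabla_S\varphi-\nabla_Sw|^2+|\nabla_Sw-\nabla_S\ell|^2\ge\frac12|\nabla_S\psi|^2$.
\end{proof}

\subsection{From local to global maxima}

The following statement is the core of the paper. Note that it applies to every ellipsoid, with no containment assumption.

\begin{theorem}\label{thm-core}
If $\mu$ is regular and $\nu$ balances $\mu$, then every ellipsoid $E\ne B$ satisfies
\[
\log\frac{\mu(E)}{\mu(B)}<\int(h_E-1)\,d\nu .
\]
\end{theorem}

\begin{proof}
For any finite nonnegative measure $\nu$ on $S^{d-1}$, consider the smooth function
\[
G_\nu(E)=\log\mu(E)-\int h_E\,d\nu\qquad(E\in\mathcal E).
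\]
By Lemma \ref{lem-variation}, $B$ is a critical point of $G_\nu$ exactly when $\nu$ balances $\mu$. We must show that $B$ is then the unique global maximum.

\textbf{Step 1. If $B$ is critical, the Hessian at $B$ is negative definite.}
We may assume $\mu(B)=1$. Let $\varphi=\la a,u\ra+\la Cu,u\ra$ be nonzero, and let $\chi$ be as in \eqref{eq-support}. Take $\psi=\la b,u\ra+\la Cu,u\ra$ from Lemma \ref{lem-deficit}, and put $R=\psi^2+\frac12|\nabla_S\psi|^2$. By Lemmas \ref{lem-variation} and \ref{lem-deficit},
\[
\frac{d^2}{dt^2}\Big|_{t=0}G_\nu(E_{t\varphi})=\int\chi\,dm-\mathcal D(\varphi)-\int\chi\,d\nu<\int(\chi-R)\,dm-\int\chi\,d\nu .
\]
Both $\chi$ and $R$ have degree four, but their difference has degree two. Indeed,
\[
|\nabla_S\psi|^2=|b+2Cu|^2-\big(\la b,u\ra+2\la Cu,u\ra\big)^2,
\]
so $R=\frac12\la b,u\ra^2+\frac12|b+2Cu|^2-\la Cu,u\ra^2$, and
\[
\chi-R=|Cu|^2-\tfrac12\la b,u\ra^2-\tfrac12|b+2Cu|^2\in\mathcal Q .
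\]
Since $\nu$ balances $\mu$, we may replace $m$ by $\nu$ in the integral of $\chi-R$. The second derivative is therefore less than $-\int R\,d\nu\le0$.

\textbf{Step 2. The Hessian is negative definite at every critical point.}
Suppose that $TB$ is critical, where $Tx=a+Ax$ and $A\in\mathcal P_d$. The map $E\mapsto TE$ is a diffeomorphism of $\mathcal E$, and
\[
h_{TE}(u)=\la a,u\ra+|Au|\,h_E(Au/|Au|).
\]
So, up to an additive constant, $E\mapsto G_\nu(TE)$ is a function of the same form. Its data are the regular measure $\mu(T\,\cdot)$ and the image of $|Au|\,d\nu(u)$ under $u\mapsto Au/|Au|$. Step 1 applies to it.

\textbf{Step 3. If $\nu\ge\varepsilon\sigma$ with $\varepsilon>0$, then $G_\nu$ has compact superlevel sets and only one critical point.}
Let $z$ minimize $U$ on $E=a+AB$. Below, $c_1,\dots,c_4$ are positive constants independent of $E$. Since $\mu$ is regular, $\log\mu(E)\le\log\det A-c_1|z|^2+c_2$. Since $h_E\ge\la z,\cdot\ra$,
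\[
\int h_E\,d\nu\ge\int\la z,u\ra\,d\nu+\varepsilon\int\big(h_E-\la z,u\ra\big)\,d\sigma\ge-c_3|z|+c_4\|A\| .
\]
Thus, on a superlevel set, $|z|$ and $\|A\|$ are bounded and $\det A$ is bounded away from zero. As $|a|\le|z|+\|A\|$, this set is compact.

Every trajectory of the ascending gradient flow therefore accumulates at a critical point, and converges to it by Step 2. The basins of the critical points are open and partition the connected space $\mathcal E$. Hence there is only one.

\textbf{Step 4. Conclusion.}
Let $\nu$ balance $\mu$, and suppose that $G_\nu(E)\ge G_\nu(B)$ for some $E\ne B$. By Step 1, there is a small closed ball $N\subset\mathcal E$ around $B$ such that $E\notin N$ and $G_\nu<G_\nu(B)$ on $\partial N$. For small $\varepsilon>0$, the maximum of $G_{\nu+\varepsilon\sigma}$ on $\partial N$ is still smaller than its values at $B$ and at $E$. Since its superlevel sets are compact, this function has one local maximum inside $N$ and another outside. This contradicts Step 3.
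\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-bm}]
We may assume that all $\mu(E_i)$ are positive and, by Lemma \ref{lem-approx}, that $\mu$ is regular. Let $K=\lambda_1E_1\oplus\dots\oplus\lambda_kE_k$. After an affine change of coordinates, $B$ is an ellipsoid of maximal measure in $K$. Take $\nu$ from Lemma \ref{lem-john}. By Theorem \ref{thm-core},
\[
\sum_i\lambda_i\log\frac{\mu(E_i)}{\mu(B)}\le\int\Big(\sum_i\lambda_ih_{E_i}-1\Big)d\nu=\int(h_K-1)\,d\nu=0 .\qedhere
\]
\end{proof}

We will use the theorem in the following continuous form.

\begin{corollary}\label{cor-average}
Let $\mu$ be regular with $\mu(\rr^d)>1$, and let $\mathcal X=\{E\in\mathcal E:\mu(E)=1\}$. Then $\mathcal X$ is homeomorphic to an open subset of $\rr^{n-1}$. Moreover, to each Minkowski convex combination $K$ of members of $\mathcal X$ one can assign $\Phi(K)\in\mathcal X$ with $\Phi(K)\subset K$, so that $\Phi$ is continuous and $\Phi(E)=E$ for $E\in\mathcal X$.
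\end{corollary}

\begin{proof}
The function $t\mapsto\mu(a+tAB)$ increases strictly from $0$ to $\mu(\rr^d)$. Hence $(a,A)\mapsto(a,A/\tr A)$ is a homeomorphism from $\mathcal X$ onto $\rr^d\times\{A\in\mathcal P_d:\tr A=1\}$.

By Lemma \ref{lem-john} and Theorem \ref{thm-core}, a convex body $K$ contains only one ellipsoid $J(K)$ of maximal measure. If $K_j\to K$, every ellipsoid in the interior of $K$ eventually lies in $K_j$. So every limit point of $J(K_j)$ is maximal in $K$, and $J$ is continuous. For the bodies in the statement, $\mu(J(K))\ge1$ by Theorem \ref{thm-bm}. We obtain $\Phi(K)$ by shrinking $J(K)$ about its center until its measure is one.
\end{proof}

\section{Helly results with a topological proof}\label{sec-top}

A simplicial complex is \textit{$k$-Leray} if the reduced rational homology of each of its induced subcomplexes vanishes in all dimensions $i\ge k$. As in \cite{SXS19}, we combine the nerve lemma with the following result.

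\begin{theoremp}[Kalai, Meshulam 2005 \cite{KM05}]
Suppose that a $k$-Leray complex on $V$ contains all independent sets of a matroid on $V$ with rank function $\rho$. Then it has a face $\tau$ with $\rho(V\setminus\tau)\le k$.
\end{theoremp}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm-matroid}]
Deleting the loops of $M$ changes no rank, so we assume there are none. Suppose first that $\mu$ is regular and all $F_v$ are open. For an open convex set $F$, let $\mathcal X(F)=\{E\in\mathcal X:E\subset F\}$. This is an open subset of $\mathcal X$, and it is nonempty exactly when $F$ contains a heavy ellipsoid. If $E_0\in\mathcal X(F)$, then
\[
(E,t)\mapsto\Phi\big((1-t)E\oplus tE_0\big)
\]
contracts $\mathcal X(F)$ to $E_0$.

Since $\cap_v\mathcal X(F_v)=\mathcal X(\cap_vF_v)$, all nonempty intersections of the sets $\mathcal X(F_v)$ are contractible. By the nerve lemma, each induced subcomplex of their nerve is homotopy equivalent to an open subset of $\rr^{n-1}$. Such a set has no homology in dimensions $i\ge n-1$. The nerve is thus $(n-1)$-Leray, and the Kalai--Meshulam theorem gives $\tau$.

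In general, choose one heavy ellipsoid for each independent set, and let $K_v$ be the convex hull of the chosen ellipsoids that lie in $F_v$. Take regular measures $\mu_j\to\mu$, multiplied by factors tending to one so that the chosen ellipsoids remain heavy. Apply the first case to $\mu_j$ and the open $\frac1j$-neighborhoods of the sets $K_v$. The same $\tau$ occurs infinitely often. If $\tau\neq\emptyset$, Lemma \ref{lem-approx} gives a heavy ellipsoid in $\cap_{v\in\tau}K_v$, and if $\tau=\emptyset$ there is nothing to prove.
\end{proof}

A partition matroid gives the colorful version.

\begin{corollary}[Colorful Helly for heavy ellipsoids]\label{cor-colorful}
Let $\mu$ be log-concave and $\mathcal F_1,\dots,\mathcal F_n$ nonempty finite families of convex sets in $\rr^d$. If $F_1\cap\dots\cap F_n$ contains a heavy ellipsoid whenever $F_i\in\mathcal F_i$ for all $i$, then some $\cap\mathcal F_i$ contains a heavy ellipsoid.
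\end{corollary}

The case $\mathcal F_1=\dots=\mathcal F_n$ is the first assertion of Theorem \ref{thm-helly}.

\subsection{Lower bounds}

The second assertion follows from the next lemma. The corresponding example for the volume appears in \cite{Dam17, SXS19}.

\begin{lemma}\label{lem-lower}
Let $\mu$ be regular with $\mu(\rr^d)>1$. There are half-spaces $F_1,\dots,F_n$ and heavy ellipsoids $E_1,\dots,E_n$ such that $E_i\subset F_j$ for $i\ne j$, but $\cap_jF_j$ contains no heavy ellipsoid.
\end{lemma}

\begin{proof}
Choose affine coordinates in which $\mu(B)=1$. Every nonzero $q\in\mathcal Q$ with $q\ge0$ has $\int q\,dm>0$. Hence $m$, viewed in $\mathcal Q^*$, is interior to the cone generated by finitely many point evaluations. A nonzero element of $\mathcal Q$ vanishes on a nowhere dense subset of the sphere. We can therefore perturb the points, one at a time, so that no $n-1$ of the evaluations span a subspace containing $m$.

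Carath\'eodory's theorem now gives a balancing measure $\nu$ with positive weights at exactly $n$ points $u_1,\dots,u_n$, whose evaluations are linearly independent. Choose $\varphi_i\in\mathcal Q$ with $\varphi_i(u_j)=-1$ for $j\ne i$, and with $\varphi_i(u_i)$ so large that $\int\varphi_i\,dm=\int\varphi_i\,d\nu>0$. For small $t>0$, the ellipsoid $E_i=E_{t\varphi_i}$ is heavy and lies in $F_j=\{x:\la x,u_j\ra\le1-t/2\}$ for all $j\ne i$. By Theorem \ref{thm-core}, every ellipsoid in $\cap_jF_j$ has measure less than one.
\end{proof}

\section{Helly results with a projective proof}\label{sec-proj}

Let $T$ be a projective map of the plane whose denominator is positive on a given convex set. On that set, $T$ preserves convex hulls and sends ellipses to ellipses. If $\ell$ is the denominator of $T^{-1}$, the Jacobian of $T^{-1}$ is a constant times $\ell^{-3}$. Hence $T$ sends the density $f^{-3}$ to a multiple of $\big(\ell\cdot(f\circ T^{-1})\big)^{-3}$. When $f$ is convex, so is its perspective $\ell\cdot(f\circ T^{-1})$. This gives the known fact that $(-1)$-concavity is a projective invariant.

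\subsection{Five sets suffice in the plane}

We use a classical normal form for two conics. We include the proof because we need to control the position of the line sent to infinity.

\begin{lemma}\label{lem-conics}
Let $E_0,E_1$ be ellipses whose boundaries are nowhere tangent, and suppose that neither contains the other. Some projective map whose denominator is positive on $\conv(E_0\cup E_1)$ makes them concentric or homothetic.
\end{lemma}

\begin{proof}
Write $E_i=\{Q_i\le0\}$, and view $Q_i$ as a form of signature $(2,1)$ in homogeneous coordinates. The boundaries cross in zero, two, or four points.

If there are four, they are the vertices of a convex quadrilateral. Its diagonals meet at a point $o$ interior to both ellipses. The pair of diagonals is a conic in the pencil spanned by $Q_0$ and $Q_1$, and it is singular at $o$. So $o$ has the same polar line with respect to both conics. This line misses the connected set $E_0\cup E_1$. Sending it to infinity makes $o$ the center of both ellipses.

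Otherwise, note that $\det(Q_0-\lambda Q_1)$ is negative at $\lambda=0$ and positive for large $\lambda$. Thus $Q_0-\lambda Q_1$ is degenerate for some $\lambda>0$. This form is negative on $E_0\setminus E_1$ and positive on $E_1\setminus E_0$, so it is a product $\ell\ell'$ of real linear forms. We claim that one factor has constant sign on $E_0\cup E_1$.
\begin{itemize}
\item If the ellipses are disjoint, neither factor vanishes on them. Since $\ell\ell'$ has opposite signs on the two ellipses, one factor has the same sign on both.
\item If there are two crossing points, they are the only zeros of $\ell\ell'$ on either boundary, and they are simple zeros. So one of the lines passes through both points, and the other misses the connected set $E_0\cup E_1$.
\end{itemize}
Send the line given by that factor to infinity. Then $Q_0-\lambda Q_1$ becomes an affine function, so the ellipses become homothetic.
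\end{proof}

\begin{corollary}\label{cor-path}
Let $E_0,E_1$ be as above, and let $\mu$ be $(-1)$-concave with positive density. There is a smooth path of ellipses $E_t\subset\conv(E_0\cup E_1)$ from $E_0$ to $E_1$ with
\[
\mu(E_t)^{-1}\le(1-t)\mu(E_0)^{-1}+t\mu(E_1)^{-1}.
\]
\end{corollary}

\begin{proof}
By projective invariance, we may assume that the ellipses are homothetic or concentric. In the first case, take $E_t=(1-t)E_0\oplus tE_1$. In the second, write $E_i=a+A_iB$ and take $E_t=a+((1-t)A_0^2+tA_1^2)^{1/2}B$. Comparing support functions shows that this ellipse contains $(1-t)E_0\oplus tE_1$ and lies in the convex hull. Now apply \eqref{eq-borell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-threshold}(1)]
We approximate as at the end of the proof of Theorem \ref{thm-matroid}, this time with closed neighborhoods. By Helly's theorem, the sets have a common point before they are thickened. So we may assume that $\mu$ has a smooth positive density, that the sets are compact, and that $K=\cap\mathcal F$ has interior points.

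Choose affine coordinates in which $B$ is an ellipse of maximal measure in $K$, and suppose $\mu(B)<1$. Lemma \ref{lem-john} gives a balancing measure $\nu$ on at most five points $u_i\in\partial K\cap S^1$. Each $u_i$ lies on the boundary of some set of $\mathcal F$. That set contains $B$, so it is contained in $\{x:\la x,u_i\ra\le1\}$. The intersection $P$ of these half-planes therefore contains a heavy ellipse.

Shrinking and perturbing this ellipse, we obtain $E$ in the interior of $P$ such that $\mu(E)>\mu(B)$ and $\partial E$ is not tangent to $S^1$. Neither of $B,E$ contains the other. Let $E_t\subset P$ be the path from $B$ to $E$ given by Corollary \ref{cor-path}, and let $\varphi\in\mathcal Q$ be the derivative of $h_{E_t}$ at $t=0$. Then $\varphi(u_i)\le0$ for all $i$, so $\int\varphi\,dm=\int\varphi\,d\nu\le0$. However, the inequality in the corollary forces $\mu(E_t)$ to have positive derivative at $t=0$. This contradicts Lemma \ref{lem-variation}.
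\end{proof}

\subsection{No Helly number below the threshold}

The plan is to find a plane in the space of ellipses in which the heavy ellipses locally form the \textit{complement} of a strictly convex set.

\begin{proof}[Proof of Theorem \ref{thm-threshold}(2)]
It is enough to construct $(-1/k)$-concave examples with $k<1$ arbitrarily close to $1$. We begin in the plane. For small $\varepsilon>0$, let $\ell(x)=1+\varepsilon-x_1$, and let $\mu$ have density $\ell^{k-1}$ on the disk $D=(1+\varepsilon/2)B$.

The projective map $T(x)=x/\ell(x)$ has Jacobian $(1+\varepsilon)\ell^{-3}$, and the first coordinate of $y=T(x)$ satisfies $1+y_1=(1+\varepsilon)/\ell$. So $T$ sends $\mu$ to a multiple of $(1+y_1)^{-(2+k)}dy$ on the ellipse $T(D)$, which is a $(-1/k)$-concave measure. It thus suffices to find families of convex subsets of $D$ for $\mu$. We use $\mu(B)$ as the level for heaviness, and rescale at the end.

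\textbf{Step 1. Four contact points.}
The measure $m$ is proportional to $(1+\varepsilon-\cos\theta)^{k-1}d\theta$. Let $c_\pm$ be the mean of $\cos\theta$ plus or minus its standard deviation, with respect to the normalization of $m$. As $(k,\varepsilon)\to(1,0)$, we have $c_\pm\to\pm1/\sqrt2$. Fix $k\in(1/2,1)$ so close to $1$ that $|c_\pm|<0.9$ for all small $\varepsilon$.

Let $u_1,\dots,u_4$ be the points of $S^1$ with first coordinate $c_+$ or $c_-$. Equal weights at these points balance $\mu$. This holds for $1,\cos\theta,\cos^2\theta$ by the choice of $c_\pm$, and for $\sin\theta,\sin\theta\cos\theta$ by symmetry. The function $\varphi=(\cos\theta-c_+)(\cos\theta-c_-)\in\mathcal Q$ has simple zeros at the four points.

\textbf{Step 2. Coordinates in which half-planes are linear constraints.}
To $a+AB$ associate $q\in\mathcal Q$ given by
\[
q(u)=|Au|^2-(1-\la a,u\ra)^2=\la(A^2-aa^{T})u,u\ra+2\la a,u\ra-1 .
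\]
This is a chart near $B$ that sends $B$ to $0$, and $a$ is a linear function of $q$. The support function is $1+q/2+O(\|q\|^2)$. For $b$ near $1$, the ellipse lies in the half-plane $F(u,b)=\{x:\la x,u\ra\le b\}$ if and only if
\begin{equation}\label{eq-halfplane}
q(u)+2(b-1)\la a,u\ra+1-b^2\le0 .
\end{equation}
Choose $\psi_1,\dots,\psi_4\in\mathcal Q$ with $\psi_j(u_i)=\delta_{ij}$, and write $q=t\varphi+\sum_jy_j\psi_j$. Let $M(q)$ be the measure of the corresponding ellipse. By Lemma \ref{lem-variation} and Step 1, $\partial_tM(0)=0$, and the four derivatives $\partial_{y_j}M(0)$ are equal and positive.

In the formula for $\partial_t^2M(0)$, we have $H=1+(1-k)\cos\theta/\ell$. As $\varepsilon\to0$, all terms stay bounded except for a positive multiple of
\[
\int_{-\pi}^{\pi}\varphi^2\cos\theta\,(1+\varepsilon-\cos\theta)^{k-2}\,d\theta .
\]
This integral tends to $+\infty$, since $\varphi>0.01$ at $\theta=0$. Fix $\varepsilon$ so that $\partial_t^2M(0)>0$.

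Consider the plane $\Pi=\{y_1=y_2=y_3=0\}$. By the implicit function theorem, near the origin of $\Pi$ the heavy ellipses are those with $y_4\ge\gamma(t)$, where $\gamma(0)=\gamma'(0)=0$ and $\gamma''(0)<0$.

For $(u,b)$ near $(u_4,1)$, condition \eqref{eq-halfplane} on $\Pi$ takes the form $y_4\le\alpha t+\beta$. Let $\theta$ be the angle of $u$. At $(u_4,1)$ we have $\alpha=\beta=0$, $\partial_\theta\alpha=-\partial_\theta\varphi\ne0$, $\partial_\theta\beta=0$, and $\partial_b\beta=2$. So every line of $\Pi$ close to $\{y_4=0\}$ comes from a half-plane close to $F(u_4,1)$.

\textbf{Step 3. The family.}
For $j\le3$, let $v_j=\psi_j-\psi_4/2$. Near the origin, moving in the direction $v_j$ increases $M$. It also decreases the left side of \eqref{eq-halfplane} whenever $(u,b)$ is close enough to $(u_4,1)$. Choose $\delta>0$ so that $\gamma$ is strictly concave on $[-\delta,\delta]$ and all its secant lines over this interval come from such half-planes.

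As $\eta\to0$, the heavy ellipses in $K_0=(1+\eta)B$ converge to $B$. Fix $\eta<\varepsilon/2$ so small that every such ellipse $q$ has $|t|<\delta$, and the local statements above hold along the segment from $q$ to
\[
q'=q+\sum_{j\le3}|y_j|v_j .
\]
Let $t_i=-\delta+2\delta i/N$. For $0<i<N$, let $L_i$ be the half-plane given by the secant of $\gamma$ through $t_{i-1}$ and $t_{i+1}$. Our family consists of the intersections of $K_0$ with each of
\[
F(u_1,1),\ F(u_2,1),\ F(u_3,1),\ L_1,\dots,L_{N-1}.
\]

Suppose that a heavy ellipse $q$ lies in all these sets. Then $y_1,y_2,y_3\le0$, so $q'\in\Pi$. The ellipse $q'$ is heavy and lies in every $L_i$. But its coordinate $t$ belongs to some interval $(t_{i-1},t_{i+1})$, on which $\gamma$ is strictly above the secant. This is a contradiction.

On the other hand, the point $(t_i,\gamma(t_i))\in\Pi$ is a heavy ellipse that lies in all our half-planes except $L_i$. It also lies in $K_0$ if $|t_i|$ is below a constant independent of $N$. For large $N$ there are more than $h$ such indices, so any $h$ members of the family contain a common heavy ellipse.

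\textbf{Step 4. Higher dimensions.}
Thicken the sets slightly. By compactness, their intersection still contains no heavy ellipse, and any $h$ of them now contain an ellipse of measure strictly greater than $\mu(B)$. Apply $T$, and write the resulting planar density as $f^{-(2+k)}$.

On $\rr^2\times\rr^{d-2}$, take the $(-1/k)$-concave density $\max\{f(y),|z|\}^{-(d+k)}$. Its marginal on $\rr^2$ is a constant multiple of $f^{-(2+k)}$. Replace each planar set $F$ by $F\times\rr^{d-2}$. The measure of an ellipsoid is at most the marginal measure of its projection, which is an ellipse. Conversely, the interior of the cylinder over an ellipse is an increasing union of open ellipsoids. The cylinders therefore have the required property.
\end{proof}

\section{Quantitative Tverberg results}\label{sec-tverberg}

We need the following theorem.

\begin{theoremp}[Topological Tverberg \cite{BSS81, Oza87, Vol96}]
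If $r$ is a prime power, every continuous map from the simplex of dimension $(r-1)(k+1)$ to $\rr^k$ takes the same value at $r$ points of pairwise disjoint faces.
\end{theoremp}

\begin{proof}[Proof of Theorem \ref{thm-tverberg}]
There are finitely many partitions, so Lemma \ref{lem-approx} allows us to assume that $\mu$ is regular. Shrink the given ellipsoids $E_0,\dots,E_N$, where $N=(r-1)n$, so that they belong to $\mathcal X$. By Corollary \ref{cor-average},
\[
(\lambda_0,\dots,\lambda_N)\mapsto\Phi(\lambda_0E_0\oplus\dots\oplus\lambda_NE_N)
\]
is a continuous map from the $N$-dimensional simplex to $\mathcal X$, which embeds in $\rr^{n-1}$. Hence $r$ points of pairwise disjoint faces have the same image $E$. The heavy ellipsoid $E$ lies in the convex hull of the ellipsoids indexed by each of these faces. Any remaining ellipsoids can be assigned arbitrarily.

For optimality, take $r-1$ copies of each ellipsoid $E_i$ from Lemma \ref{lem-lower}. In a partition into $r$ parts, for each $i$ some part contains no copy of $E_i$, so its convex hull lies in $F_i$. The intersection of the convex hulls is then contained in $\cap_iF_i$, which contains no heavy ellipsoid.
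\end{proof}

\section{Final remarks and open problems}\label{sec-remarks}

\subsection{The threshold in higher dimensions}

Theorems \ref{thm-helly} and \ref{thm-threshold} place the threshold for $d\ge3$ between $s=-1$ and $s=0$. Neither of our proofs covers the gap. The analytic proof uses $\nabla^2U\ge0$ in Lemma \ref{lem-deficit}. The projective proof uses Lemma \ref{lem-conics}, which is specific to the plane.

\begin{problem}
Does Theorem \ref{thm-helly} hold for all $(-1)$-concave measures when $d\ge3$?
\end{problem}

\subsection{Fractional Helly theorems}

For regular measures and open sets, we showed that the complex of subfamilies sharing a heavy ellipsoid is $(n-1)$-Leray. The fractional Helly theorem for Leray complexes \cite{AKMM02}, followed by the approximation in Section \ref{sec-top}, gives the following for every log-concave measure. \textit{If an $\alpha$-fraction of the $n$-tuples of a finite family of convex sets share a heavy ellipsoid, then a $(1-(1-\alpha)^{1/n})$-fraction of the sets do.}

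\subsection{The number of parts}

For arbitrary $r$, we can apply Theorem \ref{thm-tverberg} with the smallest prime power $q\ge r$ and merge parts. This requires $(q-1)n+1$ ellipsoids, where $q<2r$. Our lower bound of $(r-1)n+1$ holds for every $r$.

\begin{problem}
Does Theorem \ref{thm-tverberg} hold when $r$ is not a prime power?
\end{problem}

\end{document}
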